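\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\bH}{\mathbf H}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\allowdisplaybreaks

\title{On the Probability that an Extreme Learning Machine\\ with $N$ Hard-Limit or ReLU Nodes Learns $N$ Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a hard-limit or ReLU activation, the square hidden layer output matrix of an Extreme Learning Machine (ELM) is singular with positive probability. We find the limit of this probability when the number of random samples grows and their dimension $n$ stays fixed. For the sign activation and isotropic laws, the probability of invertibility tends to $0$ if $n=1$, to $e^{-\pi^2}$ if $n=2$, and to $1$ if $n\ge3$. For ReLU it tends to $1$ for every $n\ge2$. The proof rests on a Littlewood--Offord inequality for random half-spaces and applies to a wide class of laws. Finally, for every continuous compactly supported input density in dimension at least two, we give a sampling rule with which exactly $N$ ReLU nodes learn $N$ samples with probability tending to one.
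\end{abstract}

\section{Introduction}

The Extreme Learning Machine of Huang, Zhu and Siew \cite{HZS} trains a network with one hidden layer by drawing the hidden weights and biases at random and solving a linear system for the output weights. Its theory starts from \cite[Theorem 2.1]{HZS}, which asserts that, for a smooth activation, $N$ samples and $N$ hidden nodes, the matrix $\bH$ of this system is invertible with probability one.

Perfilieva, Madrid, Ojeda-Aciego, Artiemjew and Niemczynowicz \cite{P} examined this assertion and rejected its proof. They showed that the set $W$ of weights and biases for which $\bH$ is singular has empty interior when the inputs are linearly independent and the activation is $C^1$ with countably many critical points. They also reported a one-dimensional dataset of $400$ samples which $400$ ReLU nodes did not learn and $8000$ did.

For ReLU and hard-limit activations, $W$ has interior points once $N$ is large, so no statement ``with probability one'' can hold. This article asks how probable $W$ actually is. For the hard limit the question is discrete: $\bH$ is a matrix of $N^2$ signs, generated by only $O(N)$ random real numbers. In the isotropic model of Section~\ref{prelim}, we obtain the following limits for the probability that $\bH$ is invertible.
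\[
\begin{array}{c|ccc}
 & n=1 & n=2 & n\ge3\\ \hline
\text{sign} & 0 & e^{-\pi^2} & 1\\
\text{ReLU} & 0 & 1 & 1
\end{array}
\]

The earlier results known to us either concern analytic activations or use many more nodes than samples. Holzm\"uller \cite{Ho} observed that smoothness is not enough in \cite[Theorem 2.1]{HZS} and proved almost sure full rank for analytic non-polynomial activations; see also Madden and Thrampoulidis \cite{MT}. Karhadkar et al.\ \cite{KMTM} studied the rank of the Jacobian of a ReLU network on the line by a coupon collector argument. The closest work is that of Becchetti, Russo and Skorupinski \cite{BRS}, who treat the same activations as we do. They prove that $O(N/\theta)$ Gaussian nodes give full rank whenever the lines through the inputs make angles of at least $\theta$. Their bound is non-asymptotic and holds for every such dataset. For random inputs it asks for about $N^{1+2/n}$ nodes, whereas we determine what happens with exactly $N$.

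Our main theorem is a geometric counterpart of the theorem of Koml\'os \cite{K} on matrices with independent binary entries. We borrow from that subject the separate treatment of short and long linear relations and the final averaging over columns; see Rudelson and Vershynin \cite{RV}. The Littlewood--Offord inequality \cite{E} used there needs independent entries, and our main task is to replace it.

The paper is organized as follows. Section~\ref{prelim} fixes the notation and the hypotheses, and Section~\ref{examples} presents three sources of singularity. Section~\ref{LO} proves the Littlewood--Offord inequality for half-spaces. Section~\ref{circuits} studies the linear relations among the rows of $\bH$. The main theorem is stated and proved in Section~\ref{main}. Section~\ref{rule} gives the sampling rule for general inputs, and Section~\ref{conclusion} contains some conclusions.

\section{Preliminary definitions on the random hidden layer}\label{prelim}

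Consider inputs $x_1,\dots,x_N\in\R^n$ and hidden nodes $(w_i,b_i)\in\R^n\times\R$, $i=1,\dots,M$. The \emph{hidden layer output matrix} is the $N\times M$ matrix $\bH=(g(w_i\cdot x_j+b_i))$. Given a matrix $\mathbf T$ of targets, the ELM returns the output weights $\bH^\dagger\mathbf T$. It reproduces every $\mathbf T$ if and only if $\rank\bH=N$. Throughout the paper,
\begin{equation}\label{act}
g(t)=t^k(\alpha+\sgn t),\qquad k\in\{0,1,2,\dots\},\quad\alpha\in\R.
\end{equation}
Up to a constant factor, this includes the sign function, the $0/1$ hard limit, ReLU, leaky ReLU and the powers of ReLU.

Let $S$ be the unit sphere of $\R^{n+1}$ and $\sigma$ its uniform probability measure. Let $u_j,v_i\in S$ be the directions of $(x_j,1)$ and $(w_i,b_i)$. Rescaling rows and columns does not change the rank, so from now on
\[
\bH=\big(g(u_j\cdot v_i)\big)_{j\le N,\ i\le M}.
\]
We call the $u_j$ \emph{inputs} and the $v_i$ \emph{nodes}. They are independent, with arbitrary fixed laws $\nu$ and $\mu$ on $S$, respectively, both having densities.

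The \emph{isotropic model} is $\nu=\mu=\sigma$. It describes rotation invariant inputs in $\R^{n+1}$ with Gaussian weights and no biases. For $g=\sgn$, replacing $u_j$ by $-u_j$ only changes the sign of a row. In that case the model also describes standard multivariate Cauchy inputs in $\R^n$ with standard Gaussian weights and biases.

Let $\iota$ be the law of a uniformly distributed pair of orthogonal unit vectors. Our positive results use three conditions, which are symmetric in $\nu$ and $\mu$.
\begin{description}
\item[(C1)] The densities of $\nu$ and $\mu$ with respect to $\sigma$ are bounded by a constant $D$.
\item[(C2)] There is an open set $O\subset S$ on which the density of $\mu$ has a positive lower bound, and such that every point of the support of $\nu$ is orthogonal to some point of $O$. The same holds with $\nu$ and $\mu$ exchanged.
\item[(C3)] If $U,V\subset S$ are Borel sets with $\nu(U)>0$, $\mu(V)>0$ and $\iota(U\times V)=0$, then $\nu(U)+\mu(V)<1$.
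\end{description}
Condition (C2) says that every input can be crossed by the hyperplane of a node, and that every such hyperplane crosses the data. Condition (C3) is a strict form of the condition in Hall's marriage theorem.

We write \emph{whp} for ``with probability tending to one as $N\to\infty$''. Positive constants $C,c_0,c_1,\dots$ depend only on $n,g,\nu,\mu$, and $C$ may change from line to line.

Put $d(u,u')=\sqrt{1-(u\cdot u')^2}$. We shall use the bounds
\begin{equation}\label{slabs}
\sigma\{v:|u\cdot v|\le\delta\}\le C\delta,\qquad
\sigma\{v:|u\cdot v|\le\delta,\ |u'\cdot v|\le\delta\}\le\frac{C\delta^2}{d(u,u')}.
\end{equation}
For the second one, write $v=y/|y|$ with $y$ standard Gaussian, intersect with the independent event $|y|\le1$, and note that $(u\cdot y,u'\cdot y)$ has density at most $1/(2\pi d(u,u'))$. The first is proved in the same way.

We say that $v$ \emph{splits} the pair $\{u,u'\}$ if $(u\cdot v)(u'\cdot v)(u\cdot u')<0$. This forces $|u\cdot v|\le2d(u,u')$. The set of such $v$ has $\sigma$-measure $\phi/\pi$, where $\phi=\arcsin d(u,u')$.

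Finally, a \emph{circuit} is a minimal linearly dependent set $A$ of rows. Its \emph{relation} is the vector $c\in\R^N$ with support $A$ and $c^T\bH=0$, which is unique up to a factor. Some $|A|-1$ columns give these rows rank $|A|-1$, and those columns already determine the relation. Circuits of columns are defined likewise.

\section{Examples in which the hidden layer output matrix is singular}\label{examples}

In this section $M=N$. If all nodes lie in one chamber of the arrangement $u_1^\perp,\dots,u_N^\perp$, then $\rank\bH\le\binom{n+k}{k}$. Hence, for $N>\binom{n+k}{k}$, the set $W$ has nonempty interior and positive probability. We now give three situations in which this probability does not tend to zero.

\begin{example}[Dimension one]\label{line}
If $n=1$, then $\bH$ is singular whp. Indeed, the nodes cut the circle into $2N$ arcs, and the rows belonging to one arc span a space of dimension at most $k+1$. Condition on the nodes, and subdivide into at most $3N$ arcs of $\nu$-measure at most $1/N$. At least $N/2$ of them have measure at least $1/(6N)$. The number of arcs containing at least $k+2$ inputs therefore has mean of order $N$. Moving one input changes this number by at most one, so its variance is $O(N)$, and it is positive whp.
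\end{example}

\begin{example}[Too few hyperplanes cross a region]\label{hall}
Let $U,V$ be compact sets with $u\cdot v\ne0$ on $U\times V$. Then $U$ is a finite union of pieces on each of which $\sgn(u\cdot v)$ depends only on $v\in V$. The corresponding block of $\bH$ has bounded rank, so
\[
\rank\bH\le\#\{j:u_j\notin U\}+\#\{i:v_i\notin V\}+O(1).
\]
If $\nu(U)+\mu(V)>1$, the corank is of order $N$ whp. This happens for bounded inputs with Gaussian weights and biases: take for $U$ the support of $\nu$, and for $V$ a small cap around $(0,\dots,0,1)$.
\end{example}

The third situation is the repetition of rows or columns. For $g=\sgn$, let $N'$ and $M'$ be the numbers of distinct rows and of distinct columns, counted up to sign.

\begin{proposition}\label{poisson}
In the isotropic model with $n=2$, $g=\sgn$ and $M=N$, the pair $(N-N',N-M')$ converges in law to a pair of independent Poisson variables of mean $\pi^2/2$.
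\end{proposition}

\begin{proof}
The angle $\phi$ of a pair of inputs has density $\sin\phi$ on $[0,\pi/2]$. Two rows agree up to sign exactly when no node splits the pair or all nodes do. Put $\psi=(\log N)^2/N$. By a union bound, whp no pair is split by all nodes, every pair with $\phi>\psi$ is split by some node, and the pairs with $\phi\le\psi$ are disjoint. Thus whp $N-N'$ equals the number $X$ of unsplit pairs of inputs with $\phi\le\psi$. Likewise, $N-M'$ equals the corresponding number $Y$ for the nodes.

The factorial moment $E[(X)_a(Y)_b]$ is a sum over lists of $a$ pairs of inputs and $b$ pairs of nodes. View a list as a graph. A component with $m$ vertices contributes a factor $O(N^m\psi^{2(m-1)})$, which is $N^{2-m}$ times a power of $\log N$. Hence the lists with overlapping pairs contribute $o(1)$.

Take a list of disjoint pairs and condition on their angles $\phi_l\le\psi$. With probability $1-O(N^{-1/2})$, different pairs of the same kind are at distance at least $N^{-1/2}$, and no listed vector splits a listed pair of the other kind. The exceptions contribute $o(1)$ in total. Otherwise, by \eqref{slabs}, an unlisted node splits some listed pair of inputs with probability $\sum_{l\le a}\phi_l/\pi+O(\psi^2N^{1/2})$. The symmetric statement holds for the unlisted inputs, which are independent of the unlisted nodes. Therefore
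\[
E[(X)_a(Y)_b]=\bigg(\binom N2\int_0^\psi e^{-N\phi/\pi}\sin\phi\,d\phi\bigg)^{a+b}+o(1)\longrightarrow\Big(\frac{\pi^2}{2}\Big)^{a+b}.
\]
The method of moments completes the proof.
\end{proof}

\section{The random choice of the inputs makes cancellations unlikely}\label{LO}

From now on $n\ge2$. In this section we assume (C1). For $y\in\R^N$, put
\[
F_y(v)=\sum_{j=1}^Ny_j\sgn(u_j\cdot v).
\]
We want to show that the level sets of $F_y$ are small, even if $y$ is chosen after the inputs are seen. The idea is to rotate $v$ by an angle $L/N$, so that about $L$ terms change sign, and to show that these changes behave as if they were independent.

\subsection{Averages over thin lunes}

Let $\rho_t=e^{tJ}$ be the rotation by the angle $t$ in the plane of the first two coordinates. Put
\[
\chi_\delta(u,v)=\tfrac12\big(\sgn(u\cdot\rho_\delta v)-\sgn(u\cdot v)\big),
\]
which belongs to $\{0,1,-1\}$ almost everywhere. If $\chi_\delta(u,v)\ne0$, then $|u\cdot v|\le\delta$. When either variable is fixed, $\chi_\delta$ is nonzero on a set of measure at most $\delta/\pi$. Define
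\[
K^\pm_\delta f(u)=\frac1\delta\int_{\{\chi_\delta(u,\cdot)=\pm1\}}f\,d\sigma,\qquad K_\delta=K_\delta^++K_\delta^-.
\]
These operators are bounded on $L^1(\sigma)$, uniformly in $\delta$. As $\delta\to0$,
\begin{equation}\label{limit}
K_\delta f(u)\longrightarrow Kf(u):=\omega_n\int_{S\cap u^\perp}f(v)\,|u\cdot Jv|\,dv\qquad\text{in }L^1(\sigma),
\end{equation}
where $dv$ is the uniform probability measure and $\omega_n>0$ is the density at $0$ of a coordinate of a uniform point of $S$. For continuous $f$, this follows by writing $v=\delta a\,u+\sqrt{1-\delta^2a^2}\,v_0$ with $v_0\perp u$: the condition $\chi_\delta\ne0$ says that $a$ and $a+u\cdot Jv_0+o(1)$ have opposite signs. The general case follows by density.

For a finite partition $\mathcal P$ of $S$ into \emph{atoms} of positive measure, let $\Pi$ be the operator that averages a function over each atom. The next lemma is an elementary relative of the averaging lemmas of kinetic theory \cite{GLPS}.

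\begin{lemma}\label{avg}
For every $\eta>0$ there is a finite partition such that $\|K_\delta^\pm(f-\Pi f)\|_1\le\eta$ for all sufficiently small $\delta$, uniformly over complex functions $f$ with $|f|\le1$.
\end{lemma}

\begin{proof}
We treat $K_\delta^+$, the other case being the same. With $f_0=f-\Pi f$,
\[
\|K^+_\delta f_0\|_2^2=\iint f_0(v)\overline{f_0(v')}\,Q_\delta(v,v')\,d\sigma(v)\,d\sigma(v'),
\]
where $Q_\delta(v,v')=\delta^{-2}\sigma\{u:\chi_\delta(u,v)=\chi_\delta(u,v')=1\}$. By \eqref{slabs}, $Q_\delta\le C/d(v,v')$, and this bound is integrable because $n\ge2$.

Fix $v'\ne\pm v$. Replace $u$ by a standard Gaussian vector, written as $y_0+\delta y_1$ with $y_1$ in the span of $v,v'$ and $y_0$ orthogonal to it. The Jacobian cancels the factor $\delta^{-2}$. The condition for $v$ becomes $y_1\cdot v<0<y_1\cdot v+y_0\cdot Jv+o(1)$, and similarly for $v'$. For small $\delta$, the two conditions bound $|y_1|$ by a fixed multiple of $|y_0|$. By dominated convergence, $Q_\delta(v,v')$ has a limit $Q_0(v,v')$. Consequently $Q_\delta\to Q_0$ in $L^1(\sigma\otimes\sigma)$.

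Choose $\mathcal P$ and a function $Q$, constant on products of atoms, with $\|Q-Q_0\|_1<\eta^2/4$. Since $\Pi f_0=0$, we may subtract $Q$ from $Q_\delta$ in the integral above. As $|f_0|\le2$, we get $\|K_\delta^+f_0\|_2^2\le4\|Q_\delta-Q\|_1\le\eta^2$ for small $\delta$.
\end{proof}

As a first consequence, (C3) is stable under small errors.

\begin{lemma}\label{robust}
Assume (C3). For every $\varepsilon>0$ there is $\kappa\in(0,\varepsilon)$ such that
\[
\nu(U)\ge\varepsilon,\quad\mu(V)\ge\varepsilon,\quad\int_UK\one_V\,d\sigma\le\kappa
\qquad\Longrightarrow\qquad\nu(U)+\mu(V)\le1-\kappa.
\]
\end{lemma}

\begin{proof}
Otherwise, take counterexamples $U_m,V_m$ with $\kappa_m\to0$. Along a subsequence, their indicators have weak-$*$ limits $f_1,f_2$ in $L^\infty(\sigma)$. Lemma~\ref{avg} and \eqref{limit} give $\|K(f-\Pi f)\|_1\le2\eta$ whenever $|f|\le1$, while $\Pi\one_{V_m}\to\Pi f_2$ uniformly. Since $\eta$ is arbitrary, $K\one_{V_m}\to Kf_2$ in $L^1$, and so $\int f_1Kf_2\,d\sigma=0$.

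Put $U=\{f_1>0\}$ and $V=\{f_2>0\}$. Since $u\cdot Jv\ne0$ for $\iota$-almost every pair, $\iota(U\times V)=0$. But $\nu(U)\ge\lim\nu(U_m)$ and $\mu(V)\ge\lim\mu(V_m)$. These limits are positive and their sum is at least $1$, which contradicts (C3).
\end{proof}

\subsection{Approximate independence, uniformly in the coefficients}

\begin{lemma}\label{product}
For every $\varepsilon\in(0,1)$ there is a finite partition with the following property. Fix $L>0$ and put $\delta=L/N$. Then whp, simultaneously for all complex numbers $\zeta_1,\dots,\zeta_N$ of modulus one, the functions $a_j(v)=\zeta_j^{\chi_\delta(u_j,v)}$ satisfy
\begin{equation}\label{prod}
\Big\|\Pi\Big(\prod_ja_j\Big)-\prod_j\Pi a_j\Big\|_1\le6\varepsilon L.
\end{equation}
\end{lemma}

\begin{proof}
Choose $\lambda\in(0,1)$ with $14\lambda^\varepsilon/\varepsilon<1/2$, and take the partition of Lemma~\ref{avg} for $\eta=\lambda/(2D)$. Note that $\|a_j-1\|_1\le\delta$. Moving each $\zeta_j$ by at most $\varepsilon$ changes each of the two terms in \eqref{prod} by at most $\varepsilon L$ in $L^1$. It is therefore enough to prove the bound $4\varepsilon L$ for $\zeta$ in a fixed net with at most $(7/\varepsilon)^N$ elements.

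Let $\Psi_j=a_1\cdots a_j$. The norm in \eqref{prod} equals $\int\varphi\,(\Psi_N-\prod_j\Pi a_j)\,d\sigma$ for some $\varphi$ which is constant on atoms and satisfies $|\varphi|\le1$. Put $\varphi_j=\varphi\prod_{l>j}\Pi a_l$. Replacing one factor at a time, we write this integral as
\begin{equation}\label{tele}
\sum_{j=1}^N\int\varphi_j\Psi_{j-1}\,(a_j-\Pi a_j)\,d\sigma
=\sum_{j=1}^N\int(a_j-1)\,(I-\Pi)(\varphi_j\Psi_{j-1})\,d\sigma.
\end{equation}

The functions $\varphi_j$ depend on all the inputs, but they vary slowly with $j$. They are constant on atoms and bounded by $1$, and
\[
\|\varphi_j-\varphi_{j-1}\|_\infty\le\frac{L}{N\min_{P\in\mathcal P}\sigma(P)}.
\]
Every such sequence is uniformly within $\varepsilon$ of a member of a deterministic family whose size is bounded independently of $N$. Indeed, it suffices to take sequences that are constant on boundedly many blocks of indices, with values in a finite net of the unit disc. Replacing $(\varphi_j)$ by this member changes the right side of \eqref{tele} by at most $2\varepsilon L$.

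Now fix $\zeta$ in the net and $(\varphi_j)$ in the family. Then $f_j=\varphi_j\Psi_{j-1}$ depends only on $u_1,\dots,u_{j-1}$. Write the modulus of the $j$-th term on the right of \eqref{tele} as $2\delta X_j$. We have $0\le X_j\le1$ and
\[
X_j\le|K_\delta^+(f_j-\Pi f_j)(u_j)|+|K_\delta^-(f_j-\Pi f_j)(u_j)|.
\]
By Lemma~\ref{avg} and (C1), the conditional mean of $X_j$ given $u_1,\dots,u_{j-1}$ is at most $\lambda$ for large $N$. By convexity, that of $\lambda^{-X_j}$ is at most $2$. Hence
\[
P\Big(\sum_jX_j\ge\varepsilon N\Big)\le(2\lambda^\varepsilon)^N.
\]
By the choice of $\lambda$, the union bound over the net and the family is $O(2^{-N})$. Outside this event the sum has modulus at most $2\varepsilon L$, as required.
\end{proof}

\subsection{A Littlewood--Offord inequality for half-spaces}

We pass from products to level sets by characteristic functions, as Hal\'asz \cite{Ha} does for independent summands.

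\begin{proposition}\label{anti}
For every $\gamma>0$ there is a finite partition such that whp the inputs have the following property. Each set $A\subset\{1,\dots,N\}$ has a union of atoms $G=G(A)$ for which
\begin{equation}\label{few}
\frac1N\sum_{j\in A}K\one_{S\setminus G}(u_j)\le\gamma
\end{equation}
and, for every $y\in\R^N$ with support $A$ and every $\tau\in\R$,
\begin{equation}\label{small}
\sigma\{v\in G:F_y(v)=\tau\}\le\gamma.
\end{equation}
\end{proposition}

\begin{proof}
The parameters $m\in\mathbb N$, $L$ and $\varepsilon$ will be chosen at the end. Take the partition of Lemma~\ref{product}, and put $\delta=L/N$. Whp, \eqref{prod} holds with each of $L,2L,\dots,mL$ in place of $L$. By \eqref{limit} and Markov's inequality, whp we also have
\begin{equation}\label{emp}
\frac1N\sum_{j=1}^N|K_{l\delta}\one_P(u_j)-K\one_P(u_j)|\le\frac\gamma2\,\sigma(P)\qquad(P\in\mathcal P,\ 1\le l\le m).
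\end{equation}
Let $G$ be the union of the atoms $P$ with $\frac1N\sum_{j\in A}K\one_P(u_j)\ge\gamma\sigma(P)$. Summing over the other atoms gives \eqref{few}.

Let $Y$ be the set in \eqref{small}. The Cauchy--Schwarz inequality, applied to the function $\frac1m\sum_{l=1}^m\one_Y(\rho_{l\delta}v)$, gives
\[
\sigma(Y)^2\le\frac1m+\max_{1\le l<m}\sigma\{v\in Y:\rho_{l\delta}v\in Y\}.
\]
Fix $l$. If $v$ and $\rho_{l\delta}v$ both lie in $Y$, then $v\in G$ and $\sum_jy_j\chi_{l\delta}(u_j,v)=0$. The measure of the set of $v$ with these two properties is
\[
\lim_{T\to\infty}\frac1{2T}\int_{-T}^T\int_G\prod_ja_j\,d\sigma\,d\xi,\qquad a_j(v)=e^{\mathrm i\xi y_j\chi_{l\delta}(u_j,v)}.
\]
By \eqref{prod}, the inner integral has modulus at most $6\varepsilon mL+\int_G\prod_j|\Pi a_j|\,d\sigma$.

On an atom $P\subset G$, let $p_j=l\delta K_{l\delta}\one_P(u_j)/\sigma(P)$ be the proportion of $P$ on which $\chi_{l\delta}(u_j,\cdot)\ne0$. For large $N$ we have $p_j\le1/2$. By \eqref{emp}, $\Lambda=\sum_{j\in A}p_j\ge\gamma L/2$. On $P$,
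\[
|\Pi a_j|^2\le(1-p_j)^2+2p_j(1-p_j)\cos(\xi y_j)+p_j^2\le e^{-p_j(1-\cos\xi y_j)}.
\]
By Jensen's inequality,
\[
\prod_j|\Pi a_j|\le\sum_{j\in A}\frac{p_j}\Lambda\,e^{-\Lambda(1-\cos\xi y_j)/2}.
\]
Since $y_j\ne0$ for $j\in A$, the mean over $\xi$ of the right side is
\[
\frac1{2\pi}\int_0^{2\pi}e^{-\Lambda(1-\cos t)/2}\,dt\le C\Lambda^{-1/2}.
\]
Altogether, $\sigma(Y)^2\le1/m+C(\gamma L)^{-1/2}+6\varepsilon mL$. This is at most $\gamma^2$ if we take $m$ and $L$ large and then $\varepsilon$ small.
\end{proof}

\section{On the linear relations among the rows}\label{circuits}

In this section we assume (C1)--(C3) and $M/N\to1$. For $c\in\R^N$, let
\[
Z_c=\Big\{v\in S:\sum_jc_j\,g(u_j\cdot v)=0\Big\}
\]
be the set of nodes that respect the relation $c$. Choose a vector $e$ orthogonal to no input, and put $y_j=c_j(u_j\cdot e)^k$. Then $y$ has the same support as $c$, and
\begin{equation}\label{reduce}
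Z_c\subset\Big\{F_y=-\alpha\sum_jy_j\Big\}\qquad\text{up to a null set.}
\end{equation}
Indeed, on a chamber with signs $s_j=\sgn(u_j\cdot v)$, the sum defining $Z_c$ is the homogeneous polynomial $\sum_jc_j(\alpha+s_j)(u_j\cdot v)^k$. Either its zeros in $S$ form a null set, or it vanishes everywhere, and in particular at $e$.

\subsection{Short relations}

Call a pair of inputs \emph{close} if $d(u_j,u_{j'})<N^{-0.9}$. We first show that whp the following hold.
\begin{enumerate}
\item[(a)] For every $j$ and every $i\ge2$, the $i$-th nearest input to $u_j$ is at distance at least $c_1(i/N)^{4/5}$. In particular, the close pairs are disjoint.
\item[(b)] At most $N^{0.03}$ inputs have another input within distance $N^{-0.99}$.
\item[(c)] No node splits two disjoint close pairs.
\end{enumerate}
A $d$-ball of radius $r\le1$ has $\nu$-measure at most $Cr^n\le Cr^2$. For small $c_1$, property (a) therefore fails with probability at most
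\[
N\sum_{i=2}^N\big(Cc_1^2(i/N)^{3/5}\big)^i\le N\sum_{i\ge2}2^{-i}(i/N)^{6/5}=O(N^{-1/5}).
\]
The number in (b) has mean $O(N^{0.02})$. By \eqref{slabs}, a given pair is close and is split by a given $v$ with probability $O(N^{-2.7})$. So (c) fails with probability $O(N^5N^{-5.4})$.

Call $y$ \emph{balanced} if its support is a union of close pairs $\{j,j'\}$, each satisfying $y_j+\sgn(u_j\cdot u_{j'})\,y_{j'}=0$. The next proof uses a device of \cite{BRS}: two nearby nodes that differ on exactly one input cannot both respect a relation involving that input.

\begin{lemma}\label{escape}
Suppose that (a) and (b) hold and that $N$ is large. If $y$ is not balanced and its support $A$ has $s\ge1$ elements, then $\mu\{F_y\ne\tau\}\ge c_2(s/N)^{0.99}$ for every $\tau$.
\end{lemma}

\begin{proof}
Let $(v,v')$ be a uniformly distributed pair of points of $S$ at a small angle $\delta$. By (C2),
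\begin{equation}\label{pair}
P\big(v,v'\in O,\ F_y(v)\ne F_y(v')\big)\le2\sigma\big(O\cap\{F_y\ne\tau\}\big)\le C\mu\{F_y\ne\tau\}.
\end{equation}
Let $E_j$ be the event that $u_j\cdot v$ and $u_j\cdot v'$ have opposite signs. It has probability $\delta/\pi$. Given $E_j$, both $v$ and $v'$ are within $2\delta$ of a uniform point of $S\cap u_j^\perp$. By (C2) and compactness, $u_j^\perp$ contains the centre of a cap of fixed radius inside $O$. Together with \eqref{slabs}, this gives
\[
P(E_j,\ v,v'\in O)\ge c_0\delta,\qquad P(E_j\cap E_l)\le C\delta^2/d(u_j,u_l).
\]
If exactly one of the events $E_j$, $j\in A$, occurs, then $F_y(v)\ne F_y(v')$. Hence the left side of \eqref{pair} is at least
\begin{equation}\label{bonf}
\sum_{j\in A}\big(c_0\delta-C\delta^2\Phi_j\big)_+,\qquad\Phi_j=\sum_{l\in A\setminus\{j\}}\frac1{d(u_j,u_l)}.
\end{equation}
By (a), the inputs other than the one nearest to $u_j$ contribute at most $CN^{4/5}s^{1/5}$ to $\Phi_j$. We distinguish three cases.

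\begin{enumerate}
\item Let $s\ge N^{0.04}$. By (b), at least $s/2$ indices $j\in A$ have
\[
\Phi_j\le N^{0.99}+CN^{4/5}s^{1/5}\le CN(s/N)^{0.01}.
\]
Take for $\delta$ a small multiple of $N^{-1}(s/N)^{-0.01}$. Then \eqref{bonf} is at least a constant times $(s/N)^{0.99}$.

\item Let $s<N^{0.04}$, and suppose that some $j\in A$ has no close partner in $A$. Then $\Phi_j\le2N^{0.9}$. Taking for $\delta$ a small multiple of $N^{-0.9}$ makes \eqref{bonf} at least a constant times $N^{-0.9}$.

\item Otherwise $s<N^{0.04}$, and $A$ contains a close pair with $y_j+\sgn(u_j\cdot u_{j'})y_{j'}\ne0$. Take $\delta=N^{-0.85}$. We have $F_y(v)\ne F_y(v')$ whenever $E_j$ occurs, neither $v$ nor $v'$ splits this pair, and no $E_l$ with $l\in A\setminus\{j,j'\}$ occurs. So the left side of \eqref{pair} is at least
\[
c_0\delta-CN^{-0.9}-C\delta^2N^{0.81}\ge c_0\delta/2.
\]
\end{enumerate}
In the last two cases $(s/N)^{0.99}\le N^{-0.9}$, so the lemma follows.
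\end{proof}

\begin{proposition}\label{short}
There is $\varepsilon_0>0$ such that whp the following hold. If $k\ge1$ or $n\ge3$, there is no circuit of size at most $\varepsilon_0N$. If $g=\sgn$, there is no circuit of size between $3$ and $\varepsilon_0N$.
\end{proposition}

\begin{proof}
Fix inputs that satisfy (a) and (b). Consider first the circuits whose relation $c$ admits a choice of $e$ for which $y$ is not balanced. Such a circuit of size $s$ is specified by its rows and by $s-1$ columns that determine $c$. The remaining nodes are independent of these data and must all lie in $Z_c$. By \eqref{reduce} and Lemma~\ref{escape}, the probability that such a circuit of size at most $\varepsilon_0N$ exists is at most
\[
\sum_{1\le s\le\varepsilon_0N}\binom Ns\binom M{s-1}\exp\Big(-\frac{c_2}2\,s\,(N/s)^{0.01}\Big).
\]
The binomial coefficients contribute at most $\exp(Cs\log(eN/s))$. For small $\varepsilon_0$, the sum is therefore at most $N\exp(-c_2N^{0.01}/4)$, which tends to zero.

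It remains to consider balanced vectors. If $k\ge1$, we can choose $e$ so that the numbers $|y_j|$ on the support are distinct, because almost surely no two inputs are parallel. Then $y$ is not balanced. If $n\ge3$, whp there are no close pairs, since their expected number is $O(N^{2-2.7})$.

Finally, let $g=\sgn$, so that $y=c$, and suppose that a circuit of size at least $3$ has a balanced relation. No two of its rows are proportional, so some node $v_i$ splits one of its close pairs $\{j,j'\}$. By (c), this node splits no other close pair. Then $F_c(v_i)=\pm2c_j\ne0$, a contradiction.
\end{proof}

\subsection{Long relations}

Long relations may exist, for instance when $M<N$. We show that a new node almost never respects them.

\begin{proposition}\label{long}
For every $\varepsilon>0$, whp every circuit of size at least $\varepsilon N$ has a relation $c$ with $\mu(Z_c)\le\varepsilon$.
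\end{proposition}

\begin{proof}
Take $\kappa$ from Lemma~\ref{robust}, applied with $\varepsilon/2$. Choose $\gamma>0$ such that
\[
\gamma\le\kappa^2/6,\qquad D\gamma\le\varepsilon/2,\qquad(D\gamma)^{\kappa/2}\le1/16.
\]
Take the partition of Proposition~\ref{anti}. For a union of atoms $G$, put $U_G=\{K\one_{S\setminus G}\le\kappa\}$. These are finitely many deterministic sets. By the law of large numbers, whp all of them satisfy
\begin{equation}\label{lln}
\#\{j:u_j\in U_G\}\le\big(\nu(U_G)+\kappa/6\big)N,\qquad\#\{i:v_i\in G\}\ge\big(\mu(G)-\kappa/6\big)N.
\end{equation}

Suppose that \eqref{lln} and the conclusion of Proposition~\ref{anti} hold. Let $A$ be a circuit with $|A|\ge\varepsilon N$ whose relation has $\mu(Z_c)>\varepsilon$, and let $G=G(A)$. By \eqref{small} and \eqref{reduce}, $\mu(Z_c\cap G)\le D\gamma$. Hence $\mu(S\setminus G)\ge\varepsilon/2$. By \eqref{few}, at most $\gamma N/\kappa$ inputs indexed by $A$ lie outside $U_G$, so
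\[
\nu(U_G)\ge|A|/N-\kappa/3\ge\varepsilon/2.
\]
Lemma~\ref{robust}, applied to $U_G$ and $S\setminus G$, now gives $\mu(G)\ge|A|/N+2\kappa/3$. By \eqref{lln}, at least $|A|+\kappa N/2$ nodes lie in $G$.

Consequently, there are a set $B$ of $|A|-1$ columns that determine $c$ and a disjoint set $B'$ of at least $\kappa N/2$ columns whose nodes all lie in $Z_c\cap G$. Fix $A$, $B$ and $B'$, and condition on inputs satisfying Proposition~\ref{anti} and on the nodes indexed by $B$. This determines the set $Z_c\cap G$, which has $\mu$-measure at most $D\gamma$. A union bound shows that such a triple exists with probability at most
\[
2^N4^M(D\gamma)^{\kappa N/2}\le2^N4^M16^{-N}\longrightarrow0.\qedhere
\]
\end{proof}

\section{An asymptotic version of \cite[Theorem 2.1]{HZS}}\label{main}

\subsection{The rank of the hidden layer output matrix}

\begin{theorem}\label{thm}
Let $n\ge2$, let $g$ be as in \eqref{act}, let $\nu$ and $\mu$ satisfy (C1)--(C3), and let $M/N\to1$.
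\begin{enumerate}
\item[(i)] If $k\ge1$ or $n\ge3$, then $\rank\bH=\min(N,M)$ whp. In particular, the square matrix $\bH$ is invertible whp.
\item[(ii)] If $g=\sgn$, then $\rank\bH=\min(N',M')$ whp, where $N'$ and $M'$ count the distinct rows and columns up to sign.
\end{enumerate}
\end{theorem}

\begin{proof}
The hypotheses are symmetric in rows and columns, so Proposition~\ref{short} applies to both with a common $\varepsilon_0$. Fix $\varepsilon\in(0,\varepsilon_0)$. Write $h(v)=(g(u_j\cdot v))_{j\le N}$, and let $L_i$ be the span of all the columns except the $i$-th. Call the index $i$ \emph{exceptional} if
\[
h(v_i)\in L_i\qquad\text{and}\qquad\mu\{v:h(v)\in L_i\}\le\varepsilon.
\]
The node $v_i$ is independent of the inputs and of $L_i$, so $i$ is exceptional with probability at most $\varepsilon$. By Markov's inequality, the probability of having at least $\varepsilon_0M$ exceptional indices is at most $\varepsilon/\varepsilon_0$.

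The rank never exceeds the stated value. Suppose that it is smaller. Then there are both a circuit of rows and a circuit of columns. In case (ii) we find them among representatives of the distinct rows and columns, so their sizes are at least $3$. Outside an event of probability $o(1)$, Proposition~\ref{short} shows that their sizes exceed $\varepsilon_0N$ and $\varepsilon_0M$, and Proposition~\ref{long} shows that the relation $c$ among the rows has $\mu(Z_c)\le\varepsilon$.

Let $i$ belong to the circuit of columns. Then $h(v_i)\in L_i$. Moreover, $c$ is orthogonal to $L_i$, so $\{v:h(v)\in L_i\}\subset Z_c$. Thus every such $i$ is exceptional. The probability that the theorem's conclusion fails is therefore at most $\varepsilon/\varepsilon_0+o(1)$, and $\varepsilon$ is arbitrary.
\end{proof}

\begin{corollary}\label{iso}
Consider the isotropic model with $M=N$.
\begin{itemize}
\item For $g=\sgn$, the probability that $\bH$ is invertible tends to $0$ if $n=1$, to $e^{-\pi^2}$ if $n=2$, and to $1$ if $n\ge3$. For $n=2$, the corank converges in law to the maximum of two independent Poisson variables of mean $\pi^2/2$.
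\item For $k\ge1$, and in particular for ReLU, this probability tends to $0$ if $n=1$ and to $1$ if $n\ge2$.
\end{itemize}
\end{corollary}

\begin{proof}
The case $n=1$ is Example~\ref{line}. Let $n\ge2$. Conditions (C1) and (C2) are clear. For (C3), suppose that $\iota(U\times V)=0$ and $\sigma(U)+\sigma(V)\ge1$. Both marginals of $\iota$ equal $\sigma$, so $\one_U(u)+\one_V(v)=1$ for $\iota$-almost every pair. Choose $v$ uniformly, and then $u,u'$ independently and uniformly in $S\cap v^\perp$. Then $\one_U(u)=\one_U(u')$ almost surely. The law of $(u,u')$ is rotation invariant and its angle has a positive density on $(0,\pi)$, so it is equivalent to $\sigma\otimes\sigma$. Hence $\one_U$ is constant almost everywhere, and one of $U,V$ is null. This proves (C3).

Theorem~\ref{thm} now applies. For $n=2$ and $g=\sgn$, the corank equals $\max(N-N',N-M')$ whp, and Proposition~\ref{poisson} gives its limit law.
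\end{proof}

\subsection{Relationship between Theorem~\ref{thm} and the earlier statements}

Both \cite[Theorem 2.1]{HZS} and \cite[Theorem 1]{P} concern a fixed dataset and use the regularity of $g$ to make $W$ negligible. The latter also needs $N\le n$. In Theorem~\ref{thm} the dimension is fixed, $g$ may be piecewise constant, and $W$ has interior points. Its probability tends to zero in case (i) because the inputs are random as well. The ReLU experiment in \cite[Section 7]{P} has $n=1$, the only dimension in which the limit for ReLU in Corollary~\ref{iso} is $0$.

\section{A sampling rule with which $N$ nodes suffice exists}\label{rule}

By Example~\ref{hall}, Gaussian weights and biases waste a positive proportion of the nodes on bounded inputs. Placing the hyperplanes through points of the input region is a known heuristic; see Dudek \cite{D}. The following variant provably wastes no node.

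Let the $x_j$ have a bounded, compactly supported density $p$ on $\R^n$ with a positive lower bound on some ball $B(x_0,2r)$. Every continuous compactly supported density qualifies. Generate the nodes independently as follows.
\begin{description}
\item[Step 1:] Draw a point $z$ with density $p$, independently of the training inputs.
\item[Step 2:] Draw $w$ uniformly from $\Gamma_z=\{w\in\R^n:|w|=1,\ |w\cdot(z-x_0)|<r\}$.
\item[Step 3:] Set $b=-w\cdot z$.
\end{description}

\begin{corollary}
With this rule and $M=N$, the matrix $\bH$ is invertible whp for ReLU if $n\ge2$, and for the sign and $0/1$ hard limits if $n\ge3$. On this event the ELM reproduces every choice of targets.
\end{corollary}

\begin{proof}
The normalized measure $|\Gamma_z|$ is bounded below on the support of $p$. The law of $(w,b)$ is carried by the open set of hyperplanes that meet the open ball $B_0=B(x_0,r)$. Its density there is
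\[
\int_{\{z:\,w\cdot z+b=0\}}\frac{p(z)}{|\Gamma_z|}\,dz,
\]
which lies between two positive constants. Passing to $S$ changes densities by bounded factors on compact sets, so (C1) holds. Every point lies on a hyperplane through $x_0$, and every hyperplane in the support of the law meets the interior of $B(x_0,2r)$. This gives (C2).

For (C3), let $u(z)$ be the direction of $(z,1)$, and let $v$ be the node generated from $z$. The law of $(u(z),v)$ has marginals $\nu$ and $\mu$ and is absolutely continuous with respect to $\iota$. If $\iota(U\times V)=0$ and $\nu(U)+\mu(V)\ge1$, it follows that
\begin{equation}\label{one}
\one_U(u(z))+\one_V(v)=1\qquad\text{almost surely.}
\end{equation}
Let $z'$ be a conditionally independent copy of $z$ given $v$. By the affine Blaschke--Petkantschin formula, integrating over all hyperplanes and over two points in each hyperplane yields a constant multiple of the measure $dz\,dz'/|z-z'|$. So $(z,z')$ has a positive density on $B_0\times B_0$, and \eqref{one} makes $\one_U(u(\cdot))$ constant almost everywhere on $B_0$. Given $v$, the point $z$ lies in $B_0$ with positive probability. Hence $\one_V$ is constant $\mu$-almost everywhere, and \eqref{one} gives $\mu(V)=0$ or $\nu(U)=0$. Thus (C3) holds, and Theorem~\ref{thm}(i) applies.
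\end{proof}

\section{Conclusion}\label{conclusion}

For hard-limit and ReLU activations, the claim that $N$ random nodes learn $N$ samples cannot hold with probability one. We have shown that, under (C1)--(C3), it holds with probability tending to one, from dimension two on for ReLU and from dimension three on for hard limits. For the sign activation in dimension two, repeated rows and columns account whp for the entire loss of rank, which gives the limit $e^{-\pi^2}$ in the isotropic model.

Our argument gives no rate of convergence, and it concerns the exact rank only. The rate at which $P(W)$ tends to zero and the size of the least singular value of $\bH$ are left for further work.

\end{document}
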